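\documentclass[onecolumn]{IEEEtran}
\usepackage{times,amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cB}{{\mathscr B}}\newcommand{\cC}{{\mathscr C}}
\newcommand{\cD}{{\mathscr D}}\newcommand{\cE}{{\mathscr E}}
\newcommand{\cF}{{\mathscr F}}\newcommand{\cG}{{\mathscr G}}
\newcommand{\cH}{{\mathscr H}}\newcommand{\cI}{{\mathscr I}}
\newcommand{\cJ}{{\mathscr J}}\newcommand{\cL}{{\mathscr L}}
\newcommand{\cM}{{\mathscr M}}\newcommand{\cR}{{\mathscr R}}
\newcommand{\sZ}{{\mathsf Z}}\newcommand{\E}{{\mathbb E}}
\newcommand{\bM}{{\mathbf M}}\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\one}{{\mathbf 1}}
\allowdisplaybreaks

\begin{document}
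\title{The Cost of Deterministic Shaping Rules in\\ Polar Coding for the Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polar wiretap code of Gulcu and Barg obtains a nonuniform input distribution by setting
some of its bits with deterministic rules. We study what the code leaks when these rules are
fixed and known to the eavesdropper. Let $N$ be the block length and $2^{-N^\beta}$,
$0<\beta<1/2$, the polarization threshold. For an explicit channel with four inputs, encoded
in two binary layers in a specified order, no choice of rules gives strong secrecy, whatever
the value of $\beta$. For every nonuniform binary auxiliary variable $V$ with
$0<I(V;Z)<I(V;Y)$, for $\beta$ close to $1/2$, and for long enough chains of blocks, almost
all rules of the Honda--Yamamoto ensemble leak $\Theta(N^{h(\beta)}/\sqrt{\log N})$ bits per
block, where $h$ is the binary entropy. Conversely, for binary $V$ and every $\beta$, trading
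$o(N)$ message bits per block for random bits makes almost all rules strongly secure. For
degraded channels and nonuniform $V$, our upper and lower bounds on the number of bits that
typical rules need have a ratio that tends to one as $\beta\to1/2$.
\end{abstract}

\begin{IEEEkeywords}
Polar codes, strong secrecy, shaping, derandomization, soft covering.
\end{IEEEkeywords}

\section{Introduction}

A wiretap channel \cite{wyner} has one input $X$ and two outputs. Receiver 1 observes $Y$ and
must recover the message, while Receiver 2 observes $Z$ and must learn nothing about it. The
encoder may toss private coins, but its description is known to everyone. All alphabets in this
paper are finite, and logarithms are to base 2.

\begin{definition}
The \emph{leakage} of a code is $I(\bM;\bZ)$, where $\bM$ is the uniformly distributed message
and $\bZ$ is the entire observation of Receiver 2. A sequence of codes is \emph{strongly
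secure} if its leakage tends to zero.
\end{definition}

The largest rate of reliable and secure transmission is \cite{ck}
\begin{equation}\label{eq:cs}
C_s=\max_{V\to X\to (Y,Z)}\,[I(V;Y)-I(V;Z)].
\end{equation}

The first polar codes for this problem treated symmetric degraded channels \cite{mv}, and
\c{S}a\c{s}o\u{g}lu and Vardy \cite{sv} made them both reliable and strongly secure by chaining
several blocks. On a general channel the optimal $V$ in \eqref{eq:cs} need not be uniform, so
the code must also shape its input. Honda and Yamamoto \cite{hy} do this by computing certain
bits from the preceding ones. They draw the rules for these bits at random, bound the average
error probability, and conclude that good deterministic rules exist.

Gulcu and Barg \cite{gb} combined chaining with such rules to obtain a scheme for the general
wiretap channel. They bound the leakage of $m$ blocks by $O(m^2N^32^{-N^\beta})$. That bound is
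computed from the distribution of a block after averaging over the rules. Unlike the error
probability, however, the leakage of a mixture of encoders can be much smaller than the leakage
of each encoder in the mixture. The authors note that sharing the rules might require secure
communication, and their conclusion returns to the existence of good rules.

Other constructions treat shaping differently. Chou and Bloch \cite{cb}, who point out that
\cite{gb} depends on an averaging argument, sample the shaping bits afresh and send secretly
those that Receiver 1 cannot infer. Wei and Ulukus \cite{wu} consider only weak secrecy. Liu,
Yan, and Ling \cite{lyl} shape polar lattices with a random map that can be shared over a
private link. The leakage bounds in \cite{ma,lb} concern polar codes without shaping. To our
knowledge, it has not been determined whether the scheme of \cite{gb} is strongly secure once
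its rules are fixed. We show that in general it is not, and we find the cost of correcting it.

\begin{itemize}
\item Good rules need not exist. In Sec.~\ref{sec:none} we give a channel with four inputs on
which the two-layer version of the scheme, with a specified order of layers, leaks at least
$N^{1/6}$ bits per block for every $\beta$, all large $N$, and every choice of rules.
\item For binary $V$, typical rules fail. Suppose that $V$ is nonuniform, $0<I(V;Z)<I(V;Y)$,
$\beta$ is close to $1/2$, and $m=N^\alpha$ with $\alpha>1-h(\beta)$. In Sec.~\ref{sec:typ} we
show that almost all rules of the ensemble leak $\Theta(N^{h(\beta)}/\sqrt{\log N})$ bits per
block. Thus the leakage approaches linear order as the threshold is made stricter. A smaller
$\beta$ is not a general cure: for each $\beta$ there is a binary-input channel on which, for
$m\ge\sqrt N$ and infinitely many $N$, almost all rules leak more than $N^{0.58}$ bits per block.
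\item For binary $V$ the rate $I(V;Y)-I(V;Z)$ can still be attained with public deterministic
rules. In Sec.~\ref{sec:fix} we show that it suffices to move $o(N)$ indices to the random part
of the block. For degraded channels and nonuniform $V$, the number of indices that we move is
optimal for typical rules, up to a factor that tends to one as $\beta\to1/2$.
\end{itemize}

The cause of the leakage is a shortage of randomness. It is known at the level of rates that an
encoder needs $I(V;Z)$ random bits per symbol to choose $V^N$ \cite{wo}. The scheme of \cite{gb}
has this rate, but it can fall short by much more than $\sqrt N$ bits per block. We measure the
shortage with an estimate for the number of high-entropy indices. The corresponding estimate in
the central limit regime is due to \cite{hmtu}. The exponent $h(\beta)$, and the idea of sorting
indices by the time at which they polarize, appear in \cite{wd}; here we also need the leading
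constant. To pass from the shortage to the leakage we adapt superposition soft covering
\cite{cuff}, in the form of the conditioning argument of \cite{hk}, to the tree code defined by
the rules.

\section{Preliminaries on Source Polarization}\label{sec:prelim}

\subsection{Binary Sources}

A binary source is a pair $W=(V;O)$ consisting of a bit and an observation, which may be empty.
Its entropy is $H=H(V|O)$, and its Bhattacharyya parameter is
$\sZ=2\E\sqrt{P(0|O)P(1|O)}$. Two independent copies of $W$ give the sources
$W^-=(V_1\oplus V_2;O_1,O_2)$ and $W^+=(V_2;V_1\oplus V_2,O_1,O_2)$.

Let $N=2^n$ and $T^N=V^NG_N$, where $G_N$ is Ar{\i}kan's matrix. The source
$(T_i;T^{i-1},O^N)$ is obtained from $W$ by $n$ such steps. These are given by the binary digits
of $i-1$, most significant first, with 0 standing for minus. Write $H^{(i)}$ and $\sZ^{(i)}$ for
its parameters. For $\delta=\delta_N=2^{-N^\beta}$, $0<\beta<1/2$, put
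\[
\cH_{V|O}=\{i\in[N]:\sZ^{(i)}\ge1-\delta\},\qquad
\cL_{V|O}=\{i\in[N]:\sZ^{(i)}\le\delta\}.
\]

The parameters of all descendants of $W$ depend only on the law of $\vartheta=\min_vP(v|O)$.
They equal those of the symmetric channel that is a mixture of binary symmetric channels with
crossover probability $\vartheta$; see \cite{hy}. We use the following standard facts
\cite{arikan,at,source,ru}. All but $o(N)$ indices lie in $\cH_{V|O}\cup\cL_{V|O}$. Changing a
plus step to a minus step cannot decrease the final value of $\sZ$ \cite{schurch}. Moreover,
\begin{gather}
\sZ^+=\sZ^2,\qquad \sZ\sqrt{2-\sZ^2}\le\sZ^-\le2\sZ-\sZ^2,\label{eq:Z}\\
H^-+H^+=2H,\qquad H\le H^-\le2H-H^2,\qquad \sZ^2\le H\le\sZ.\label{eq:H}
\end{gather}
In particular, $u=1-\sZ^2$ satisfies $u^-\le u^2$ and $u^+\le2u$.

Choose $i$ uniformly from $[N]$, and let $H_j,\sZ_j,u_j$ be the parameters after the first $j$
steps. There is an absolute constant $\gamma_0<1$ such that \cite{gx}
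\begin{equation}\label{eq:fast}
\E\sqrt{\sZ_j(1-\sZ_j)}\le\gamma_0^{\,j}.
\end{equation}

\subsection{Counting the High-Entropy Indices}

The entropy that the set $\cH_{V|O}$ fails to account for, among the first $k$ indices, is
\begin{equation}\label{eq:Delta}
\Delta_{V|O}(k)=H(T^k|O^N)-|\cH_{V|O}\cap[k]|
=\sum_{i\le k}\big(H^{(i)}-\one\{i\in\cH_{V|O}\}\big).
\end{equation}
We drop $O$ from the notation when it is empty. Define
\[
\tau=2^{-n}\sum_{j\le\beta n}\binom nj,\qquad\text{so that}\qquad
\tau N=\Theta\big(N^{h(\beta)}/\sqrt{\log N}\big).
\]

\begin{lemma}\label{lem:count}
Let $(V;O)$ be a binary source with entropy $H$.
\begin{enumerate}
\item[(a)] For any threshold $\delta\in(0,1)$, each term of the sum \eqref{eq:Delta} is at least
$-2\delta$, and $\Delta_{V|O}(N)\ge H(1-H)(3/2)^n-4N\delta$.
\item[(b)] For every $\beta<1/2$ there is $\theta<1$ such that $\Delta_{V|O}(k)\le N^\theta$ for
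all large $N$ and all $k\le N$.
\item[(c)] If $H<1$, then for every $\eta>0$ there is $\beta_0<1/2$ such that, for
$\beta\in(\beta_0,1/2)$, all large $N$, and all $k\le N$,
\[
|\Delta_{V|O}(k)-\tau H(T^k|O^N)|\le\eta\tau N.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $i\in\cH_{V|O}$, then $H^{(i)}\ge1-2\delta$. Hence every term is at least $-2\delta$, and
also at least $H^{(i)}(1-H^{(i)})-4\delta$. By \eqref{eq:H}, one step changes $H$ by $\pm d$ with
$0\le d\le H(1-H)$. The mean of $H(1-H)$ therefore drops by $d^2\le H(1-H)/4$, and
$\E H_n(1-H_n)\ge(3/4)^nH(1-H)$. This is the simplest of the bounds in \cite{hau}.

(b) Call time $j$ \emph{low} if $\sZ_j\le2^{-j^2}$, \emph{high} if $u_j\le2^{-j^2}$, and
\emph{undecided} otherwise. We claim that for some constants $C$ and $\gamma<1$,
\begin{equation}\label{eq:und}
\Pr(j\text{ is undecided})\le C\gamma^j.
\end{equation}
Let $w=\lceil\epsilon j\rceil$. By \eqref{eq:fast} and Markov's inequality, except with
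probability $\gamma_0^{(j-w)/2}$ one of $\sZ_{j-w},u_{j-w}$ is at most $4\gamma_0^{j-w}$. This is
less than $2^{-w-1}$ if $\epsilon$ is small and $j$ is large. In each later step the upper bound
on that parameter is squared or doubled, with equal probabilities. If $s$ of the $w$ steps are
squarings, the parameter ends below $2^{-2^s}$. The event $s<2\log j$ has exponentially small
probability, which proves \eqref{eq:und}.

Let $\nu_j$ be the number of minus steps among the first $j$, and put
$\xi=H_n-\one\{i\in\cH_{V|O}\}$. Then $\Delta_{V|O}(k)=N\E[\xi\one\{i\le k\}]$. Suppose that
$2\le r\le n$ and no time in $[r,n]$ is undecided. Neither $\sZ_j$ nor $u_j$ can more than double
in one step, so these times are all low or all high. If they are low, then
$0\le\xi\le2^{-n^2}$. If they are high, a minus step at least doubles $-\log u_j$, and a plus step
multiplies it by at least $1-j^{-2}$. Since $\prod_{j\ge2}(1-j^{-2})=1/2$, we get
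$-\log u_n\ge2^{\nu_n-r}$, so that $i\in\cH_{V|O}$ whenever $\nu_n\ge\beta n+r$. In both cases,
\begin{equation}\label{eq:clean}
\text{no undecided time in }[r,n]\ \text{ and }\ \nu_n\ge\beta n+r
\quad\Longrightarrow\quad|\xi|\le2^{-n^2}.
\end{equation}
Take $r=\lceil\epsilon' n\rceil$ with $\epsilon'>0$ and $\beta+\epsilon'<1/2$. The hypothesis of
\eqref{eq:clean} then fails with probability exponentially small in $n$, and (b) follows.

(c) Since $H<1$, we have $\sZ_0<1$. By \eqref{eq:Z}, $1-\sZ_n\ge(1-\sZ_0)^{2^{\nu_n}}$. Hence,
for every sufficiently large constant $r$,
\begin{equation}\label{eq:few}
\nu_n\le\beta n-r\quad\Longrightarrow\quad i\notin\cH_{V|O}.
\end{equation}
Put $\Phi(j)=\Pr(\nu_n\le\beta n+j)$ and $\rho=(1-\beta)/\beta>1$. Then $\Phi(0)=\tau$, and
$\Phi(j)/\tau\to\rho^j$ for each fixed integer $j$. The binomial distribution function is
log-concave, so for large $n$ we also have $\Phi(j)\le\tau\rho^{2j}$ for all $j\ge0$.

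We compare $\xi$ with
\[
\xi'=\one\{\text{time $r$ is high}\}\,\one\{\nu_n-\nu_r\le\beta n\}.
\]
If no time in $[r,n]$ is undecided, then \eqref{eq:clean} and \eqref{eq:few} give
$|\xi-\xi'|\le2^{-n^2}$ unless $\beta n-r<\nu_n\le\beta n+r$. Otherwise, let $j\in[r,n]$ be the
last undecided time. If $\nu_n-\nu_j>\beta n+j+1$, then $j<n$, $\xi'=0$, and $|\xi|\le2^{-n^2}$
by \eqref{eq:clean} with $j+1$ in place of $r$. For each fixed $j$, the event
$\nu_n-\nu_j\le\beta n+j+1$ is independent of the first $j$ steps and has probability at most
$\Phi(2j+1)$. Consequently,
\begin{equation}\label{eq:xi}
\E|\xi-\xi'|\le2^{-n^2}+2\big(\Phi(r)-\Phi(-r)\big)+2C\tau\sum_{j\ge r}\gamma^j\rho^{4j+2}.
\end{equation}

Round $k$ down to a multiple $k'$ of $2^{-r}N$. The event $i\le k'$ depends only on the first $r$
steps. Let $\kappa=\Pr(\text{time $r$ is high},\,i\le k')$. Independence of the steps, the
martingale property of $H_j$, and \eqref{eq:und} give
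\[
\E[\xi'\one\{i\le k\}]=\Pr(\nu_n-\nu_r\le\beta n)\big(\kappa+O(2^{-r})\big),\qquad
\frac{H(T^k|O^N)}N=\kappa+O(2^{-r}+\gamma^r).
\]
Here $\tau\le\Pr(\nu_n-\nu_r\le\beta n)\le\Phi(r)$, and the implied constants do not depend on
$\beta$, $r$, or $k$. Restrict $\beta$ so that $\rho^4\le\gamma^{-1/2}$. The last term of
\eqref{eq:xi} is then $O(\gamma^{r/2}\tau)$, uniformly in $\beta$. Altogether,
\[
\frac{|\Delta_{V|O}(k)-\tau H(T^k|O^N)|}{\tau N}
=O\big(2^{-r}+\gamma^{r/2}+\rho^r-\rho^{-r}\big)+o(1).
\]
To finish, first choose $r$ large and then choose $\beta_0$ so that $\rho^r$ is close to 1.
\end{proof}

\subsection{Concentration of the Information Density}

Let $P$ denote the law of $N$ independent copies of $(V,Y,Z)$, and put
\[
\imath_k=\log\frac{P(Z^N|T^k)}{P(Z^N)},\qquad I_k=\E_P\,\imath_k=I(T^k;Z^N),\qquad0\le k\le N.
\]

\begin{lemma}\label{lem:conc}
There is an absolute constant $c_0>0$ such that, for $1\le k\le N$ and $s>0$,
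\[
P(|\imath_k-I_k|\ge s)\le4n\exp\Big(-c_0\min\Big\{\frac{s^2}{n^2k},\frac sn\Big\}\Big).
\]
\end{lemma}

\begin{proof}
We have $\imath_k=\sum_{i\le k}[-\log P(T_i|T^{i-1})+\log P(T_i|T^{i-1},Z^N)]$. Split $[k]$ into
at most $n$ intervals of the form $((a-1)w,aw]$, where $w\le k$ is a power of two. By the
recursive structure of $G_N$, the bits in such an interval are a bijective image of the $a$th
bits of $w$ independent transforms of length $N/w$. The earlier bits are a bijective image of the
first $a-1$ bits of these transforms. Thus each of the two sums over the interval is, up to sign,
a sum of $w$ independent copies of a variable $-\log P(\text{bit}\,|\,\text{observation})$. Such a
variable is nonnegative and exceeds $x$ with probability at most $2^{1-x}$. Apply Bernstein's
inequality for subexponential variables to each of these at most $2n$ sums, with deviation
$s/(2n)$.
\end{proof}

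\section{The Chained Scheme with Deterministic Rules}\label{sec:scheme}

We recall the scheme of \cite[Sec.~IV]{gb}, adding one parameter. Let $V$ be binary with
$I(V;Z)<I(V;Y)$. Note that $\cH_{V|Z}\subseteq\cH_V$, and put $\cR_0=\cH_V\setminus\cH_{V|Z}$.
Choose a set $\cJ\subseteq\cH_{V|Z}$ of $\ell=o(N)$ additional indices to be filled at random.
The original scheme is the case $\cJ=\emptyset$. With $\cR=\cR_0\cup\cJ$, partition $[N]$ into
\begin{equation}\label{eq:part}
\begin{gathered}
\cI=(\cH_{V|Z}\setminus\cJ)\cap\cL_{V|Y},\qquad
\cB=(\cH_{V|Z}\setminus\cJ)\setminus\cL_{V|Y},\\
\cR_1=\cR\cap\cL_{V|Y},\qquad\cR_2=\cR\setminus\cL_{V|Y},\qquad\cD=[N]\setminus\cH_V.
\end{gathered}
\end{equation}
Let $\cE$ be any subset of $\cI$ of size $|\cR_2|$, and let $\cM=\cI\setminus\cE$. By
polarization,
\begin{equation}\label{eq:rate}
|\cM|=|\cH_V\cap\cL_{V|Y}|-|\cR_0|-\ell=N\big(I(V;Y)-I(V;Z)\big)+o(N).
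\end{equation}

\textbf{\emph{Encoding:}} The transmitter forms $m$ blocks $T^N(1),\dots,T^N(m)$. In each block,
$\cM$ carries message bits and $\cR_1\cup\cE$ carries fresh uniform bits. The positions $\cR_2$
receive a copy of the bits in $\cE$ of the preceding block, or a secret uniform seed in the first
block. For $i\in\cD$ the transmitter sets $T_i=\lambda_i(T^{i-1})$, using the same rules
$\lambda=(\lambda_i)$ in every block. For $\cB$ there are two options in \cite{gb}: these bits are
either set by rules as well, or they are secret uniform bits common to all blocks. Our results
hold for both options. In either case the shared secret has at most $N$ bits. Finally,
$V^N=T^NG_N$ is passed through $P_{X|V}$, so we may regard $V$ as the channel input.

\textbf{\emph{Decoding:}} Receiver 1 processes the blocks in order by successive cancellation. It
estimates the bits in $\cI\cup\cR_1$ by maximizing $P(t_i|t^{i-1},y^N)$, and it obtains the
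remaining bits from the rules, the shared secret, and the preceding block.

\textbf{\emph{The ensemble of rules:}} As in \cite{hy}, the random rules $\Lambda$ have
independent values, with
\[
\Pr\big(\Lambda_i(t^{i-1})=1\big)=P(T_i=1\,|\,T^{i-1}=t^{i-1}).
\]
We call a probability \emph{negligible} if it is $N^{-\omega(1)}$. A statement holds for
\emph{almost all rules} if it fails with negligible probability in this ensemble. Whenever the
ensemble is used, we assume that $m$ is bounded by a polynomial in $N$; in \cite{gb} one takes
$m=N^\alpha$. The leakage of the code with rules $\lambda$ is
\[
L(\lambda)=I(\bM;\bZ\,|\,\Lambda=\lambda).
\]

The following identity, which is immediate from \eqref{eq:Delta}, expresses the shortage of
random bits in the original scheme:
\begin{equation}\label{eq:short}
I_k-|\cR_0\cap[k]|=\Delta_V(k)-\Delta_{V|Z}(k).
\end{equation}
When the rules are averaged out, the bits in $\cD$ supply about $\Delta_V(N)$ further bits of
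entropy, and this covers the shortage. When the rules are fixed, they supply none.

\section{A Channel on Which All Rules Fail}\label{sec:none}

Let the input be a pair of bits $X=(A,S)$, and let $Y=X$. Receiver 2 observes a pair of bits
$Z=(Z^{[0]},Z^{[1]})$, where $Z^{[A]}=S$ and $Z^{[1-A]}$ is an independent Bernoulli$(1/4)$ bit.
Thus it sees $S$ and a decoy, and $A$ says which is which.

The channel is degraded, and $S$ is a function of $(A,Z)$. Hence
$C_s=\max H(X|Z)=\max H(A|Z)=1$. The maximum is attained exactly when $A$ is uniform and $S$ is an
independent Bernoulli$(1/4)$ bit.

Take $V=X$ with this law, and extend the scheme to four letters by the multilevel method
\cite{sta}. That is, apply the partition \eqref{eq:part} first to $A$, and then to $S$ with $A^N$
as side information. In the first layer $\cH_A=\cH_{A|Z}=\cL_{A|Y}=[N]$, so all the indices
outside $\cJ$ carry the message. In the second layer $\cH_{S|A}=\cH_S$, $\cH_{S|A,Z}=\emptyset$,
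and $\cL_{S|A,Y}=[N]$. There the indices in $\cH_S$ are random, and the others are set by rules.
The sets $\cB$ and $\cR_2$ are empty in both layers. Put
\[
a_N=\Delta_S(N)=Nh(1/4)-|\cH_S|.
\]

\begin{theorem}\label{thm:none}
Consider this two-layer scheme with any $\beta\in(0,1/2)$, any $m\ge1$, and $N$ large. Let the
rules be arbitrary functions of all the message bits and random bits of all $m$ blocks, and of a
secret key $K$ with $H(K)\le ma_N/2$. Then
\[
I(\bM;\bZ)\ge m\Big(\frac{a_N^2}{700N}-\ell\Big).
\]
In particular, for $\ell=0$ the leakage per block is at least $N^{1/6}$. It is
$\Omega(N^{2h(\beta)-1}/\log N)$ if $\beta$ is close enough to $1/2$.
\end{theorem}

\begin{proof}
We first show that, for one channel use with an arbitrary input law,
\begin{equation}\label{eq:single}
1-H(A|Z)\ge\frac1{168}\big(1+h(1/4)-H(X)\big)_+^2.
\end{equation}
Let $\alpha_a=\Pr(A=a)$, $p_a=\Pr(S=1|A=a)$, and
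$t=\sum_z|\Pr(A=0,Z=z)-\Pr(A=1,Z=z)|$. The left side of \eqref{eq:single} is the divergence of
the law of $(A,Z)$ from the product of the uniform law and the law of $Z$. By Pinsker's
inequality it is at least $t^2/(2\ln2)$.

Summing the differences that define $t$ over all $z$ gives $|\alpha_0-\alpha_1|\le t$. Summing
them over the $z$ with $z^{[a]}=1$ gives $|\alpha_ap_a-\alpha_{1-a}/4|\le t$. Thus
$\alpha_a|p_a-1/4|\le5t/4$. By concavity, $1-h(x)\le|1-2x|$ and $h(1/4)-h(x)\le4|x-1/4|$.
Therefore
\[
1+h(1/4)-H(X)=1-H(A)+\sum_a\alpha_a\big(h(1/4)-h(p_a)\big)\le11t,
\]
and \eqref{eq:single} follows because $242\ln2<168$.

Now consider all $N'=mN$ channel uses. The word $A^{N'}$ is uniform, and $X^{N'}$ is a function of
$A^{N'}$, of $m|\cH_S|$ random bits, and of $K$. Hence
\[
\sum_{j=1}^{N'}\big(1+h(1/4)-H(X_j|X^{j-1})\big)\ge ma_N-H(K)\ge ma_N/2.
\]
On the other hand,
\[
H(A^{N'}|\bZ)=H(X^{N'}|\bZ)\le\sum_jH(X_j|X^{j-1},Z_j)=\sum_jH(A_j|X^{j-1},Z_j).
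\]
Apply \eqref{eq:single} to the law of $X_j$ given each value of $X^{j-1}$. Convexity of
$x\mapsto x_+^2$ gives
\[
I(A^{N'};\bZ)\ge\frac{(ma_N/2)^2}{168N'}\ge\frac{ma_N^2}{700N}.
\]
Since $H(A^{N'}|\bM)=m\ell$, the first claim follows. Lemma~\ref{lem:count}(a) gives
$a_N^2/N=\Omega((9/8)^n)$, and $\log(9/8)>1/6$. For $\beta$ close to $1/2$,
Lemma~\ref{lem:count}(c) gives $a_N=\Theta(\tau N)$.
\end{proof}

If $S^N$ is instead sampled with fresh randomness, the same channel carries one bit per use with
no errors and no leakage. The leakage in Theorem~\ref{thm:none} is thus due entirely to the way
$S^N$ is generated.

\section{Leakage of Typical Rules}\label{sec:typ}

We return to binary $V$. For $\cF\subseteq[N]$ define
\[
\Gamma(\cF)=\max_{0\le k\le N}\big(I_k-|\cF\cap[k]|\big)\ge0,
\]
and put $\sigma=n^2\sqrt N$.

\subsection{The Output Distribution of One Block}

Let $\cG$ be the set of indices that are not set by rules, so that $\cG$ is $\cH_V\setminus\cB$ or
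$\cH_V$. Let $Q$ be the joint law of $(\Lambda,T^N,Y^N,Z^N)$ when $T_\cG$ is uniform and
independent of $\Lambda$. Every block of the scheme has this law. Fix a partition
$\cG=\cF\cup\cC$ with $\cC\subseteq\cH_{V|Z}$, and write
\[
\Theta=(\Lambda,T_\cC),\qquad\phi(k)=|\cF\cap[k]|,\qquad q_k=Q(Z^N|T^k,T_\cC).
\]
We want to know how far the law of $Z^N$ is from $P$ when $\Theta$ is fixed and only $T_\cF$ is
random.

\begin{lemma}\label{lem:approx}
The laws of $(T^N,Y^N,Z^N)$ under $P$ and $Q$ are within total variation distance
$N\sqrt\delta$. Except with $Q$-probability $6N(N+1)\delta^{1/4}$, we have
\begin{equation}\label{eq:qk}
q_k\le(1+\delta^{1/4})\,2^{\imath_k}P(Z^N)\qquad\text{for all }0\le k\le N.
\end{equation}
\end{lemma}

\begin{proof}
If a source has $\sZ\ge1-\delta$, then Jensen's inequality gives
$\E|P(1|O)-\frac12|\le\frac12\sqrt{1-\sZ^2}\le\sqrt\delta$. The conditional laws of $T_i$ given
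$T^{i-1}$ under $P$ and $Q$ differ only for $i\in\cG\subseteq\cH_V$. Replacing them one at a time
proves the first claim, as in \cite{hy}.

Since $\cC\subseteq\cH_{V|Z}$, the same argument shows that under $P$ the word
$T_{\cC\setminus[k]}$ is within $N\sqrt\delta$ of being uniform and independent of $(T^k,Z^N)$.
Under $Q$ it is exactly uniform and independent of $T^k$. By the triangle inequality, the law
$Q(t^k,t_\cC,z^N)$ is within $3N\sqrt\delta$ of $Q'=Q(t^k,t_\cC)P(z^N|t^k)$. The event on which
$Q>(1+\delta^{1/4})Q'$ therefore has $Q$-probability at most $6N\delta^{1/4}$. Take a union bound
over $k$.
\end{proof}

\begin{lemma}\label{lem:cover}
If $k_1\ge0$ and $[k_1]\subseteq\cF$, then
\begin{equation}\label{eq:cover}
\E_Q\big[Q(Z^N|\Theta)\,\big|\,T^N,Z^N\big]\le q_0+\sum_{k=k_1}^N2^{-\phi(k)}q_k.
\end{equation}
Moreover, except with negligible $Q$-probability,
\begin{equation}\label{eq:ratio}
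\log\frac{Q(Z^N|\Theta)}{P(Z^N)}\le\Gamma(\cF)+3\sigma.
\end{equation}
The left side of \eqref{eq:ratio} is always at most $O(N)$.
\end{lemma}

\begin{proof}
The quantity $Q(z^N|\Theta)$ is the mean of $P(z^N|T')$, where the word $T'$ is generated from the
same $\Theta$ and from new uniform bits in $\cF$. Condition on $T^N=t^N$ and $Z^N=z^N$. This
reveals the values of the rules only at prefixes of $t^N$.

With probability $2^{-\phi(N)}$ we have $T'=t^N$, which contributes $2^{-\phi(N)}q_N$. Otherwise
the first disagreement between $T'$ and $t^N$ is at some $f\in\cF$, and a given $f$ has
probability $2^{-\phi(f)}$. After position $f$, the rules are evaluated at arguments that have not
been revealed. Hence $T'$ has the law $Q(\,\cdot\,|t^{f-1},t_f\oplus1,t_\cC)$. Since $T_f$ is
uniform given $(T^{f-1},T_\cC)$, the contribution of $f$ equals
\[
2^{-\phi(f)}(2q_{f-1}-q_f)=2^{-\phi(f-1)}q_{f-1}-2^{-\phi(f)}q_f.
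\]
The contributions with $f\le k_1$ telescope to at most $q_0$. Dropping the negative terms in the
others gives \eqref{eq:cover}.

By Lemmas~\ref{lem:conc} and~\ref{lem:approx}, outside a negligible event both \eqref{eq:qk} and
$|\imath_k-I_k|\le\sigma$ hold for all $k$. The right side of \eqref{eq:cover}, with $k_1=0$, is
then at most $2(N+2)2^{\Gamma(\cF)+\sigma}P(Z^N)$, and Markov's inequality gives
\eqref{eq:ratio}. The last claim holds because $P(z^N)\ge2^{-O(N)}$ for every possible output.
\end{proof}

\subsection{The Leakage of the Chain}

\begin{proposition}\label{prop:leak}
Put $U=NI(V;Z)-|\cR|-\Gamma(\cR\cup\cM)$ and $L_0=m(U-5\sigma)-N$. For almost all rules,
\[
L_0-1\le L(\lambda)\le m\big(\Gamma(\cR)+4\sigma\big).
\]
If $L_0\to\infty$, then for almost all rules the total variation distance between the law of
$(\bM,\bZ)$ and the product of its marginals tends to 1.
\end{proposition}

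\begin{proof}
Consider \eqref{eq:ratio} for $\cF=\cR$ and for $\cF=\cR\cup\cM$, together with the inequality
$\imath_N\ge NI(V;Z)-\sigma$. For both choices of $\cF$ we have $\cC\subseteq\cH_{V|Z}$. By
Markov's inequality, for almost all $\lambda$ these three inequalities fail with negligible
probability given $\Lambda=\lambda$. Since $m$ is polynomially bounded, they then hold in all
blocks except with negligible probability. Fix such a $\lambda$, and let $\Pi$ be the law of the
whole transmission.

Write $\bZ_j$ for the output of block $j$, and $\Theta_j$ for the value of $\Theta$ in that block.
Let $\Omega_j$ consist of the outputs $\bZ_{j+1},\dots,\bZ_m$, the bits in $\cE$ of blocks
$j,\dots,m$, and the secret bits in $\cB$, if there are any. The bits in $\cR$ of block $j$ are
uniform and independent of $(\bM,\Omega_j)$. The bits in $\cR\cup\cM$ of block $j$ are uniform and
independent of $\Omega_j$.

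\emph{Upper bound:} Take $\cF=\cR$. Given $(\bM,\Omega_j)$, the output $\bZ_j$ has the law
$Q(\,\cdot\,|\Theta_j)$. Hence
\[
H(\bZ|\bM)\ge\sum_jH(\bZ_j|\bM,\Omega_j)=-\sum_j\E\log Q(\bZ_j|\Theta_j).
\]
Also $H(\bZ)\le-\sum_j\E\log P(\bZ_j)$. These two bounds hold for every $\lambda$ and give
\begin{equation}\label{eq:up}
L(\lambda)\le m\,\E_Q\Big[\log\frac{Q(Z^N|\Theta)}{P(Z^N)}\,\Big|\,\Lambda=\lambda\Big].
\end{equation}
Now apply \eqref{eq:ratio}, using the bound $O(N)$ on the exceptional event.

\emph{Lower bound:} Take $\cF=\cR\cup\cM$. Given $\Omega_j$, the output $\bZ_j$ has the law
$Q(\,\cdot\,|\Theta_j)$. The ratio $\Pi(\bZ_j|\bZ_{j+1},\dots,\bZ_m)/Q(\bZ_j|\Theta_j)$ therefore
has conditional mean at most 1, and the ratios with larger indices are functions of $\Omega_j$.
So the product of all $m$ ratios has mean at most 1. Except with negligible probability,
\[
\Pi(\bZ)\le2^\sigma\prod_jQ(\bZ_j|\Theta_j)\le2^{m(\Gamma(\cR\cup\cM)+4\sigma)}\prod_jP(\bZ_j).
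\]
Given $\bM$, the $m$ blocks are determined by at most $m|\cR|+N$ uniform bits. Keeping only the
true value of these bits in the average that defines $\Pi(\bZ|\bM)$, we obtain
\[
\Pi(\bZ|\bM)\ge2^{-m|\cR|-N}\prod_jP\big(\bZ_j|T^N(j)\big)
\ge2^{m(NI(V;Z)-|\cR|-\sigma)-N}\prod_jP(\bZ_j),
\]
again except with negligible probability. Thus the information density
$\log[\Pi(\bZ|\bM)/\Pi(\bZ)]$ is at least $L_0$ outside a negligible event. The negative part of
an information density has mean at most $(\log e)/e<1$, and $L_0\le mN$. Hence
$L(\lambda)\ge L_0-1$. Under the product of the marginals, the density is at least $L_0$ with
probability at most $2^{-L_0}$, which proves the last claim.
\end{proof}

A total variation distance close to 1 means that Receiver 2, with unlimited computation, can tell
the transmitted message from an independent one with vanishing error probability.

\subsection{Every Nonuniform Input, for $\beta$ Close to $1/2$}

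\begin{theorem}\label{thm:main}
Let $V$ be binary and nonuniform, with $0<I(V;Z)<I(V;Y)$. There is $c>0$ such that for every
$\eta>0$ there is $\beta_0<1/2$ with the following property. Let $\beta\in(\beta_0,1/2)$, let $m$
be polynomially bounded with $m\tau\to\infty$, and let $\cJ$ and $\cE$ be arbitrary, with
$\ell=o(N)$. Then for almost all rules,
\[
(c-\eta)\tau N-\ell\le\frac{L(\lambda)}m\le\big(I(V;Z)+\eta\big)\tau N.
\]
If $\ell\le(c-\eta)\tau N$, the total variation distance in Proposition~\ref{prop:leak} tends to
1. If the channel $V\to Z$ is degraded with respect to $V\to Y$, one can take $c=I(V;Z)$.
\end{theorem}

\begin{proof}
Put $\epsilon=\eta/6$. Both $H(V)$ and $H(V|Z)$ are less than 1. By Lemma~\ref{lem:count}(c) and
\eqref{eq:short}, there is $\beta_0\in[1/4,1/2)$ such that, for $\beta\in(\beta_0,1/2)$ and large
$N$,
\begin{equation}\label{eq:profile}
\big|\,I_k-|\cR_0\cap[k]|-\tau I_k\,\big|\le2\epsilon\tau N\qquad\text{for all }k.
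\end{equation}
Since $h(1/4)>3/4$, both $\sigma$ and $N^{3/4}$ are $o(\tau N)$. From \eqref{eq:profile},
\begin{equation}\label{eq:G0}
\Gamma(\cR)\le\Gamma(\cR_0)\le\big(I(V;Z)+2\epsilon\big)\tau N,
\end{equation}
and the upper bound follows from Proposition~\ref{prop:leak}.

For the lower bound, suppose that $x\in(0,1)$ is a dyadic rational with
\begin{equation}\label{eq:dense}
|\cM\cap[xN]|=\Omega(N).
\end{equation}
By \eqref{eq:profile}, the terms with $k>xN$ in the definition of $\Gamma(\cR\cup\cM)$ are
negative, and the others are at most $\tau I_{xN}+2\epsilon\tau N$. Hence
\begin{equation}\label{eq:U}
U\ge\tau(I_N-I_{xN})-4\epsilon\tau N-\ell.
\end{equation}

For a general channel take $x=1-2^{-r}$, where $2^{-r}<I(V;Y)-I(V;Z)$. Then \eqref{eq:dense}
follows from \eqref{eq:rate}. We have $I_N-I_{xN}=cN$, where $2^rc$ is the conditional mutual
information between the last bit of the transform of length $2^r$ and $Z^{2^r}$, given the earlier
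bits. The Bhattacharyya parameters of this bit without and with $Z^{2^r}$ are $\sZ(V)^{2^r}$ and
$\sZ(V|Z)^{2^r}$. They differ, because $I(V;Z)>0$ and $\sqrt{y(1-y)}$ is strictly concave. Thus
$c>0$.

For a degraded channel we claim that \eqref{eq:dense} holds with $x=2^{-r}$ for every fixed
$r\ge1$ and every $\beta$. Indeed, $\cL_{V|Z}\subseteq\cL_{V|Y}$, so $|\cE|=|\cR_2|=o(N)$. By
polarization,
\[
|\cM\cap[xN]|\ge I(T^{xN};Y^N)-I(T^{xN};Z^N)-o(N)
=xN\big(I(\bar V;Y^{2^r})-I(\bar V;Z^{2^r})\big)-o(N),
\]
where $\bar V=V_1\oplus\dots\oplus V_{2^r}$. We may assume that $V\to Y\to Z$ is a Markov chain. If
the last difference were zero, the two posterior laws of $\bar V$ would coincide. The second
moment of the posterior mean of $(-1)^{\bar V}$ is the $2^r$th power of that of $(-1)^V$. So
$\E[(-1)^V|Y]$ and its conditional mean $\E[(-1)^V|Z]$ would have equal second moments, and hence
would be equal. This contradicts $I(V;Z)<I(V;Y)$ and proves the claim. Choosing
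$2^{-r}\le\epsilon$ gives $I_N-I_{xN}\ge(I(V;Z)-\epsilon)N$.

In both cases \eqref{eq:U} gives $U\ge(c-5\epsilon)\tau N-\ell$. Since $N/m=o(\tau N)$, the
remaining claims follow from Proposition~\ref{prop:leak}.
\end{proof}

\begin{remark}
Hiding the rules behind a short key does not help. Suppose that a secret key $K$ selects the rules
from a list whose members satisfy the lower bound of Theorem~\ref{thm:main} with $\ell=0$. Then
$I(\bM;\bZ)\ge I(\bM;\bZ|K)-H(K)\ge(c-\eta)m\tau N-H(K)$. So the key must grow in proportion to
$m$, and unlike the seed it cannot be amortized over the chain.
\end{remark}

\subsection{A Binary-Input Channel for Every $\beta$}

For small $\beta$ we have no asymptotic formula for $\Delta_{V|O}$. We avoid the need for one by
choosing the source $(V;Z)$ among the descendants of the source $V$ itself.

\begin{theorem}\label{thm:every}
For every $\beta\in(0,1/2)$ and $p\in(0,1/2)$ there is a degraded binary-input wiretap channel with
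the following properties. Its secrecy capacity is positive and is attained by
$V=X\sim\mathrm{Bernoulli}(p)$. For this $V$, for $\cJ=\emptyset$, and for polynomially bounded
$m\ge\sqrt N$, almost all rules satisfy $L(\lambda)=\Omega(mN^{\log(3/2)})$ along an infinite
sequence of block lengths.
\end{theorem}

\begin{proof}
\emph{Choosing a descendant:} Let $W$ be the source $V$ with no observation. Write
$\Delta(W';n,\delta)$ for the full sum \eqref{eq:Delta} of a source $W'$ at length $2^n$ and
threshold $\delta$. Put
\[
b_n=\Delta(W^+;n-1,\delta_N)=\Delta_V(N)-\Delta_V(N/2).
\]
By Lemma~\ref{lem:count}, $b_n=\Omega((3/2)^n)$ and $b_n=O(N^\theta)$ for some $\theta<1$. Fix
$\theta'\in(\theta,1)$.

Call a source \emph{admissible} if its error probability $\E\vartheta$ is less than $p$. As
$r\to\infty$, the fraction of admissible sources among the $2^r$ descendants of $W^+$ at depth $r$
tends to $1-H(W^+)>0$. Fix $r$ so that at least $3\cdot2^{\theta'(r+1)}$ of them are admissible.
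Lowering the threshold can only increase $\Delta$, so the sum over all $2^r$ descendants satisfies
\[
\sum_{W'}\Delta(W';n,\delta_N)=\Delta(W^+;n+r,\delta_N)\le b_{n+r+1}.
\]
We have $b_{n+r+1}\le2^{\theta'(r+1)}b_n$ for infinitely many $n$, since otherwise
$b_n=\Omega(N^{\theta'})$. Each term of the sum is at least $-2N\delta_N$. By the pigeonhole
principle, one admissible $W'$ satisfies
\begin{equation}\label{eq:pigeon}
\Delta(W';n,\delta_N)\le b_n/2\qquad\text{for infinitely many }n.
\end{equation}

\emph{The channel to Receiver 2:} Let $\vartheta$ be the crossover variable of $W'$. It takes
finitely many values, and they are positive because every word $t^N$ has positive probability. Let
$Z=1-\vartheta$ with probability $(p-\E\vartheta)/(1-2\E\vartheta)\in(0,1)$, independently of
$\vartheta$, and let $Z=\vartheta$ otherwise. Put $P(V=1|Z)=Z$. Then $P(V=1)=p$, and $(V;Z)$ has
the same crossover law as $W'$. Also, $Z$ takes some value $z_0\in(0,p)$ as well as the value
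$z_1=1-z_0$.

\emph{The channel to Receiver 1:} Let $\pi=Z\pm\epsilon_a$, with a fair random sign, when $Z=z_a$
for $a=0,1$, and let $\pi=Z$ otherwise. Put $Y=(Z,\pi)$ and $P(V=1|Y)=\pi$. For small
$\epsilon_0,\epsilon_1>0$, the law of $(Y,Z)$ given $X=V$ is a degraded wiretap channel with
$0<I(V;Z)<I(V;Y)$.

The difference $H(X|Z)-H(X|Y)=I(X;Y|Z)$ is a concave function of $\Pr(X=1)$, and its maximum is the
secrecy capacity \cite{wyner}. Its derivative at $p$ is $\E\psi(Z)-\E\psi(\pi)$, where
\[
\psi(z)=-\frac{z\log z}p+\frac{(1-z)\log(1-z)}{1-p}.
\]
The function $\psi$ is strictly concave on $(0,1-p)$, which contains $z_0$, and strictly convex on
$(1-p,1)$, which contains $z_1$. The two splittings thus change $\E\psi$ in opposite directions. By
continuity we can choose small $\epsilon_0,\epsilon_1>0$ for which the changes cancel. Then $p$ is
optimal.

\emph{The leakage:} The channel is degraded, so \eqref{eq:dense} holds with $x=1/2$. By
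\eqref{eq:short} and Lemma~\ref{lem:count}(a),(b), the terms with $k>N/2$ in $\Gamma(\cR\cup\cM)$
are negative, and the others are at most $\Delta_V(N/2)+4N\delta$. Along the sequence in
\eqref{eq:pigeon},
\[
U\ge\Delta_V(N)-\Delta_{V|Z}(N)-\Delta_V(N/2)-4N\delta\ge b_n/2-o(1).
\]
Since $\log(3/2)>0.58$, both $\sigma$ and $N/m$ are $o(b_n)$. Proposition~\ref{prop:leak}
completes the proof.
\end{proof}

\section{Strong Secrecy with Public Deterministic Rules}\label{sec:fix}

We now show that it suffices to make up the shortage, provided that the additional random bits are
placed at the beginning of the block. By \eqref{eq:short} and Lemma~\ref{lem:count},
$\Gamma(\cR_0)=O(N^\theta)$ for some $\theta<1$, so the condition on $\ell$ below can always be
met.

\begin{theorem}\label{thm:fix}
Let $V$ be binary with $I(V;Z)<I(V;Y)$, let $\beta\in(0,1/2)$, and let $m$ be polynomially bounded.
Suppose that $\ell=o(N)$ and $\ell\ge\Gamma(\cR_0)+N^{3/4}$, and let $\cJ$ consist of the $\ell$
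smallest elements of $\cH_{V|Z}$. Then the rate tends to $I(V;Y)-I(V;Z)$. For almost all rules,
both the average error probability and $L(\lambda)$ are at most $2^{-N^\beta/5}$.
\end{theorem}

\begin{proof}
The rate is given by \eqref{eq:rate}. We show that the ensemble means of the error probability and
of $L(\Lambda)$ are $O(mN^3\delta^{1/4})$. Markov's inequality then proves the theorem.

\emph{Reliability:} If the decoder fails, then in some block a bit $T_i$ with $i\in\cL_{V|Y}$ is
estimated wrongly from the true $T^{i-1}$ and $Y^N$. For one block this has $P$-probability at most
$N\delta$. By Lemma~\ref{lem:approx}, the mean error probability is at most $2mN\sqrt\delta$.

\emph{Security:} We first describe the beginning of the set $\cH_{V|Z}$. Since
$H(V|Z)>H(V|Y)\ge0$, the source $(V;Z)$ has $u_0<1$. Put $k_1=2^{\lceil n/2\rceil}$. Every index in
$[k_1]$ begins with $\lfloor n/2\rfloor$ minus steps, and so has
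$u_n\le Nu_0^{2^{\lfloor n/2\rfloor}}\le\delta$ for large $N$. As $k_1\le\ell$, we get
$[k_1]\subseteq\cJ$.

Next choose a constant $r$ such that $r$ minus steps raise the entropy of $(V;Z)$ above $0.9$. For
large $N$, the density of $\cH_{V|Z}$ in $[2^{-r}N]$ is then at least $7/8$. If $i\le2^j$ and
$i+2^j\in\cH_{V|Z}$, then $i\in\cH_{V|Z}$, because $i$ is obtained by changing a plus step to a
minus step. So the density is at least $7/8$ in $[2^j]$ for every $j\le n-r$. Rounding $k$ up to a
power of two, we obtain
\begin{equation}\label{eq:start}
|\cH_{V|Z}\cap[k]|\ge3k/4\quad\text{and hence}\quad I_k\le k/4+2k\delta,
\qquad\text{for all }k\le2^{-r}N.
\end{equation}

Take $\cF=\cR$, and let $k_2$ be the largest element of $\cJ$. Since $\ell=o(N)$, we have
$k_2\le2^{-r}N$. For $k_1\le k\le k_2$ the set $\cF$ contains $\cH_{V|Z}\cap[k]$, and
\eqref{eq:start} gives $\phi(k)-I_k\ge k/3$. For $k>k_2$,
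\[
\phi(k)-I_k=|\cR_0\cap[k]|+\ell-I_k\ge N^{3/4}.
\]
Apply Lemma~\ref{lem:conc} with $s=k/6$ in the first range and $s=N^{3/4}/2$ in the second. Except
with $P$-probability $\exp(-\Omega(\sqrt N/n^2))\le\delta$, we get
\[
\imath_k-\phi(k)\le-\sqrt N/6\le-N^\beta\qquad\text{for all }k\ge k_1.
\]
Combine this with Lemma~\ref{lem:approx} and \eqref{eq:cover}. Except with $Q$-probability
$O(N^2\delta^{1/4})$,
\[
\E_Q\Big[\frac{Q(Z^N|\Theta)}{P(Z^N)}\,\Big|\,T^N,Z^N\Big]\le1+\delta^{1/4}+2(N+1)\delta.
\]
On the exceptional event the left side is at most $2^{O(N)}$. By Jensen's inequality and
\eqref{eq:up}, $\E L(\Lambda)=O(mN^3\delta^{1/4})$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:fix}, together with \eqref{eq:G0}, locate the transition for
degraded channels.

\begin{corollary}
Let $V$ be binary and nonuniform, with $0<I(V;Z)<I(V;Y)$, and let $V\to Z$ be degraded with respect
to $V\to Y$. For every $\eta>0$ there is $\beta_0<1/2$ such that the following holds for
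$\beta\in(\beta_0,1/2)$ and polynomially bounded $m$ with $m\tau\to\infty$. If
$\ell\le(I(V;Z)-\eta)\tau N$, then for any choice of $\cJ$ almost all rules leak $\Omega(\tau N)$
bits per block. If $\ell=\lceil(I(V;Z)+\eta)\tau N\rceil$ and $\cJ$ is chosen as in
Theorem~\ref{thm:fix}, then almost all rules give a reliable and strongly secure code.
\end{corollary}

\section{Conclusion}

Fixing the shaping rules of a polar code preserves reliability, but it removes randomness on which
secrecy can depend. With the partition of \cite{gb}, this loss can rule out every choice of rules
in a two-layer code, and almost every choice in a binary code. For binary $V$, the rate claimed in
\cite{gb} remains achievable with public rules after the partition is changed in $o(N)$ places. Our
lower bounds do not apply to the scheme of \cite{cb}, which samples the shaping bits afresh in each
block.

Two questions remain open. For binary $V$ we have not excluded exceptional rules that are strongly
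secure with the original partition: Theorems~\ref{thm:main} and~\ref{thm:every} concern almost all
rules, and Theorem~\ref{thm:none} relies on two layers taken in a particular order. Also, for small
$\beta$ we do not know which channels are affected. By \eqref{eq:short}, this calls for comparing
the speeds at which the sources $V$ and $(V;Z)$ polarize.

\end{document}
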